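# REDUCING FIXED DESIGN REGRESSION UNDER ASSOCIATION TO WHITE NOISE: THE CRITICAL SMOOTHNESS ON A REGULAR GRID

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $n$ observations $Y_{ni}=g(x_{ni})+\xi_i$ be taken on the regular grid of $[0,1]^d$, where $g$ lies in a Hölder ball of smoothness $s$. The errors are centered and positively or negatively associated. Their moments of order $2+\delta$ are bounded, their covariances are $O(\|i-j\|^{-a})$ with $a>d$, and $\sum_jCov(\xi_i,\xi_j)\le\sigma^2$. Their law is otherwise unknown. We ask whether one randomization can turn the data into an observation of $g$ in Gaussian white noise of level $\tau/\sqrt n$, with total variation error tending to zero uniformly over $g$ and the error law. The critical smoothness is shown to be $ad/[2(a-d)]$ for stationary errors, whatever $\delta$ may be, and $(1+\delta)/\delta$ times as large without stationarity. Above the critical value, the reduction is possible for every $\tau>\sigma$. Below it, positively associated errors make it impossible for every $\tau$. The critical value itself is not treated.

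*Key words and phrases:* Fixed design regression, association, Gaussian white noise, Le Cam deficiency, total variation, unknown error distribution, critical smoothness.

## 1 Introduction

For $d\ge1$ and $n=N^d$, let $I_n=\{1,\dots,N\}^d$ and $x_{ni}=i/N$. An unknown function $g$ on $[0,1]^d$ is observed through

$$Y_{ni}=g(x_{ni})+\xi_i,\qquad i\in I_n,\tag{1.1}$$

where $\{\xi_i;\,i\in\mathbb Z^d\}$ are associated random variables (r.v.s); see Definition 1.1.

Roussas (2001) studied fixed design regression with errors forming a stationary associated sequence with $2+\delta$ moments and summable covariances. Under conditions on the weights, he proved that a linear estimate of $g(x)$ is asymptotically normal; see also Peligrad and Utev (1997). Such a result describes one linear statistic. Optimal estimates, adaptive tests and simultaneous confidence bands involve nonlinear functions of a growing number of statistics. Their theory has mostly been developed for the white noise model

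$$dZ(x)=g(x)\,dx+\tau n^{-1/2}\,d\mathbb W(x),\qquad x\in[0,1]^d.\tag{1.2}$$

The question considered here is whether the data (1.1) can be converted into (1.2), in total variation, when the error law is known only through association and bounds on moments and covariances. If so, every white noise procedure with a bounded loss becomes available under association.

Suppose that $g$ has Hölder smoothness $s$, that the moments of order $2+\delta$ are bounded, and that the covariances decay with exponent $a>d$. We show that the answer changes at

$$s_1=\frac{ad}{2(a-d)}\quad\text{for stationary errors},\qquad s_2=\frac{ad}{2(a-d)}\cdot\frac{1+\delta}{\delta}\quad\text{in general}.\tag{1.3}$$

Above these values, the conversion is possible with $\tau^2$ arbitrarily close to the bound on the long-run variance. Below them, no randomization works uniformly over the error laws, however large the constant $\tau$ is. Thus, stationarity removes the moment exponent from the answer altogether. The counterexamples are positively associated. Neither the case of equality in (1.3) nor the exact thresholds for negative association alone are settled here.

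For independent Gaussian errors, asymptotic equivalence of (1.1) and (1.2) is due to Brown and Low (1996), and to Reiß (2008) in higher dimension, with smoothness above $d/2$. Grama and Nussbaum (2002) treated independent errors with a known regular law. Dependent Gaussian errors were considered by Schmidt-Hieber (2014) and Dette and Kroll (2021). Closest in purpose is Cai and Zhou (2009), where local medians reduce regression with independent identically distributed (i.i.d.) errors to a Gaussian model, for an unknown symmetric regular density, $d=1$ and $s>3/4$. Under association, strong approximations such as that of Yu (1996) couple partial sums with Brownian motion. Those couplings depend on the error law and do not control total variation.

The reduction is constructed in Section 2, where the assumptions are also listed. Its failure below the critical smoothness is proved in Section 3. Section 4 gives a comparison of minimax risks and treats an unknown long-run variance. The notion of dependence used throughout is the following.

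**Definition 1.1.** A family of r.v.s is *positively associated* (PA) if any two square integrable, coordinatewise nondecreasing functions of finitely many of its members have nonnegative covariance. It is *negatively associated* (NA) if this covariance is nonpositive whenever the two functions involve disjoint sets of members.

Sums over disjoint index sets inherit either property. Nondecreasing functions of independent r.v.s are PA (Esary et al., 1967).

Unspecified limits refer to $n\to\infty$, and $n$ is assumed large. The letters $C,c$ denote positive constants which may change from line to line. Constants and $o(1)$ terms are uniform over $g$ and the error law. We write $\|\cdot\|$ for the maximum norm on $\mathbb Z^d$, $|\cdot|$ for the Euclidean norm, $d_{TV}\in[0,1]$ for total variation distance, and $\ell=\lceil\log n\rceil$.

## 2 Reduction to White Noise

Fix positive numbers $s,\delta,\sigma,M_0,M_1,M_2$, and $a>d$.

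**Assumptions (A)**

**(A1)** The partial derivatives of $g$ of orders $0,\dots,r_0=\lceil s\rceil-1$ are bounded by $M_0$. Those of order $r_0$ are Hölder with exponent $s-r_0$ and constant $M_0$.

**(A2)** The family $\{\xi_i\}$ is PA or NA, $\mathcal E\xi_i=0$, and $\mathcal E|\xi_i|^{2+\delta}\le M_1$.

**(A3)** $|Cov(\xi_i,\xi_j)|\le M_2\|i-j\|^{-a}$ for $i\ne j$.

**(A4)** $\sum_{j\in\mathbb Z^d}Cov(\xi_i,\xi_j)\le\sigma^2$ for every $i$.

**(A5)** The family $\{\xi_i\}$ is strictly stationary.

Let $\mathcal G$ be the class of functions in (A1). Let $\mathcal P_1$ be the class of error laws satisfying (A2)–(A5), and $\mathcal P_2$ the class satisfying (A2)–(A4). The pair $(\mathcal P,s_*)$ stands for either $(\mathcal P_1,s_1)$ or $(\mathcal P_2,s_2)$.

Denote by $P_{n,g}$ the law of the data when the errors have law $P$, and by $Q^\tau_{n,g}$ the law of (1.2). Set

$$\Delta_n(\tau,\mathcal P)=\inf_K\ \sup_{g\in\mathcal G,\ P\in\mathcal P}d_{TV}\big(KP_{n,g},\,Q^\tau_{n,g}\big),$$

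the infimum being over all randomizations (Markov kernels) $K$. This is Le Cam's deficiency, with the error law as a nuisance parameter.

**Comments on the assumptions**

(a) Under (A5), the sum in (A4) is the long-run variance. No density, symmetry or mixing condition is imposed.

(b) Put

$$\kappa=\frac{d\delta(a-d)}{2(a+d\delta)},\qquad \alpha=a\ \text{ for }\mathcal P_1,\qquad \alpha=d+2\kappa=\frac{ad(1+\delta)}{a+d\delta}\ \text{ for }\mathcal P_2.\tag{2.1}$$

In both cases $d<\alpha\le a$ and $1/\alpha+1/(2s_*)=1/d$.

**Theorem 2.1** *(reduction).* If $s>s_*$, then $\Delta_n(\tau,\mathcal P)\to0$ for every $\tau>\sigma$. The randomization can be chosen not to depend on $M_0,M_1,M_2$.

We first describe the construction. No attempt is made to economize on powers of $\ell$. Choose $\varepsilon\in(0,1/4)$ and $\beta$ such that, with $v^2=(\sigma^2+3\varepsilon^2)/(1-4\varepsilon)$,

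$$\frac{v^2}{(1-\varepsilon)^d(1-2\varepsilon)}<\tau^2,\qquad \frac1{2s}<\beta<\frac1d-\frac1\alpha.\tag{2.2}$$

*Blocks.* Divide $(0,1]^d$ into $k=\lceil n^\beta\rceil^d$ equal half-open cubes $\Pi_1,\dots,\Pi_k$. On $\Pi_j$, let $\tilde g$ be the Taylor polynomial of $g$ of degree $r_0$ about the center. Set

$$J=\ell^{2d},\qquad L=\ell^{50d},\qquad p=\lfloor Nk^{-1/d}\ell^{-53}\rfloor,\qquad b=\lfloor(1-\varepsilon)p\rfloor .$$

By (A1) and (2.2),

$$n\sup|g-\tilde g|^2\to0,\qquad nb^{-\alpha}\le n^{-c}.\tag{2.3}$$

The indices of the design points in $\Pi_j$ contain a lattice cube $o_j+\{1,\dots,\ell^{53}p\}^d$. Divide it into $\ell^d$ equal cubes, indexed by $q$. Divide each of these into $JL$ cubes of side $p$, indexed by $u$. Use the same indexing for all $j$. The *block* $(j,q,u)$ is the cube of side $b$ in the lowest corner of the corresponding cube of side $p$. Distinct blocks are at distance at least $\varepsilon p$.

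With auxiliary i.i.d. standard normal r.v.s $G_{jqu}$, and with sums taken over the block, put

$$T_{jqu}=b^{-d/2}\sum Y_{ni}+\varepsilon G_{jqu},\qquad W_{jqu}=b^{-d/2}\sum\xi_i .$$

*Least squares.* Let $\psi=(\psi_1,\dots,\psi_D)^\top$ be an orthonormal basis, in $L^2[0,1]^d$, of the polynomials of degree at most $r_0$. On $\Pi_j$, use the coordinate $y=(Nx-o_j)/(\ell^{53}p)$, and define $\theta_j\in\mathbb R^D$ by

$$\tilde g(x)=J^{-1/2}(\ell b)^{-d/2}\,\theta_j\cdot\psi(y).\tag{2.4}$$

Let $\bar\psi_{qu}$ be the average of $\psi(y)$ over the block $(j,q,u)$; it does not depend on $j$. By convergence of Riemann sums, $\Gamma_u=\ell^{-d}\sum_q\bar\psi_{qu}\bar\psi_{qu}^\top$ tends to the identity matrix $I$, uniformly in $u$. Set

$$A_{ju}=\ell^{-d/2}\,\Gamma_u^{-1}\sum_q\bar\psi_{qu}T_{jqu}.\tag{2.5}$$

*Removal of outliers.* Split the indices $u$ into $L$ groups of size $J$. Let $\bar A_{jl}$ and $\tilde A_{jl}$ be the mean and the coordinatewise lower median of the $A_{ju}$ in group $l$. Put $U_{jl}=\sqrt J\,\bar A_{jl}$ if $|\bar A_{jl}-\tilde A_{jl}|\le\ell^{d+2}$, and $U_{jl}=\sqrt J\,\tilde A_{jl}$ otherwise. This introduces a bias, which is estimated and subtracted. With new independent standard normal vectors $G'_{jl}$, let

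$$\hat\mu_l=\frac1k\sum_{j=1}^k\big(U_{jl}-\sqrt J\,\bar A_{jl}\big),\qquad V_{jl}=U_{jl}-\hat\mu_l+\varepsilon G'_{jl}.\tag{2.6}$$

The theorem rests on three propositions.

**Proposition 2.1.** Let $W^*_{jqu}$ be independent r.v.s, independent of the $G_{jqu}$, with the same marginal laws as the $W_{jqu}$. Put $T^*_{jqu}=b^{-d/2}\sum\tilde g(x_{ni})+W^*_{jqu}+\varepsilon G_{jqu}$. Then $d_{TV}(T,T^*)\to0$.

**Proposition 2.2.** There are independent random vectors $V^*_{jl}$ such that $d_{TV}(V,V^*)\to0$ and

$$\mathcal EV^*_{jl}=\theta_j,\qquad Cov(V^*_{jl})\preceq(\sigma^2+3\varepsilon^2)I,\qquad |V^*_{jl}-\theta_j|\le6\ell^{2d+2}.$$

**Proposition 2.3.** Let $\Lambda=(1-2\varepsilon)L$. There is a randomization from $(\mathbb R^D)^L$ to $\mathbb R^D$ with the following property. Suppose that $V_1,\dots,V_L$ are independent, have a common mean $\theta$, and satisfy $Cov(V_l)\preceq(1-4\varepsilon)I$ and $|V_l-\theta|\le L^{1/10}$. Then the law of the output is within $C\exp(-cL^{1/5})$ of $\mathcal N(\sqrt\Lambda\,\theta,I)$ in total variation.

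We deduce the theorem first and then prove the propositions.

**Proof of Theorem 2.1.** For each $j$, apply Proposition 2.3 to $V_{j1}/v,\dots,V_{jL}/v$, and multiply the output by $v$. We have $6\ell^{2d+2}/v\le L^{1/10}$ and $k\exp(-cL^{1/5})\to0$. By Proposition 2.2, the result is within $o(1)$ of a family of independent $\mathcal N(\sqrt\Lambda\,\theta_j,v^2I)$ vectors.

Choose an orthonormal basis of the polynomials of degree at most $r_0$ in $L^2(\Pi_j)$. Let $O_j$ be the known linear map which sends $\sqrt\Lambda\,\theta_j$ to the coefficients of $\sqrt n\,\tilde g$ in this basis. In the coordinate $y$, the cube $\Pi_j$ converges to the unit cube. Hence (2.4) gives, uniformly in $\theta_j$,

$$n\int_{\Pi_j}\tilde g^2=(1+o(1))\,L\,(p/b)^d\,|\theta_j|^2 .$$

By (2.2), it follows that $v^2O_jO_j^\top\preceq\tau^2I$. Apply $O_j$ and add an independent $\mathcal N(0,\tau^2I-v^2O_jO_j^\top)$ vector.

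After division by $\sqrt n$, this gives, up to $o(1)$ in total variation, the projection of an observation from $Q^\tau_{n,\tilde g}$ on the piecewise polynomials. The orthogonal component is pure noise and can be simulated. Finally, $d_{TV}(Q^\tau_{n,\tilde g},Q^\tau_{n,g})\le\sqrt n\sup|g-\tilde g|/\tau\to0$. ■

Two lemmas are needed. The first is a form of the inequality of Newman (1980), obtained through the supermodular comparison of Christofides and Vaggelatou (2004). For integer-valued r.v.s, total variation bounds of a related kind appear in Boutsikas and Koutras (2000).

**Lemma 2.1.** Let $X=(X_1,\dots,X_m)$ be square integrable and PA or NA. Let $X^*$ have independent components with the same marginal laws, and put $\chi=\sum_{i<j}|Cov(X_i,X_j)|$.

(i) If $H$ has a Lipschitz gradient, and $\partial_iH$ is $B$-Lipschitz in $x_j$ for all $j\ne i$, then $|\mathcal EH(X)-\mathcal EH(X^*)|\le B\chi$.

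(ii) If $G$ is an independent standard normal vector, then $d_{TV}(X+\varepsilon G,X^*+\varepsilon G)\le\chi/\varepsilon^2$.

**Proof.** (i) Let $F$ have a Lipschitz gradient, with each $\partial_iF$ nondecreasing in the variables other than $x_i$. Take $X^*$ independent of $X$, and write $X^{(i)}(t)=(X_1^*,\dots,X^*_{i-1},t,X_{i+1},\dots,X_m)$. Integrating $\partial_iF$ and using Fubini's theorem,

$$\mathcal EF(X^{(i)}(X_i))-\mathcal EF(X^{(i)}(X_i^*))=\int Cov\big(\mathbf 1(X_i>t),\,\partial_iF(X^{(i)}(t))\big)\,dt .$$

Condition on the starred variables in the integrand, and sum over $i$. This shows that $\mathcal EF(X)-\mathcal EF(X^*)$ is nonnegative under PA and nonpositive under NA. Apply this to the two functions $F(x)=B\sum_{i<j}x_ix_j\pm H(x)$.

(ii) For a Borel set $E$, take $H(x)=P(x+\varepsilon G\in E)$. Its second derivatives are bounded. For $i\neq j$, $\partial_i\partial_jH=\varepsilon^{-2}\mathcal E[G_iG_j\mathbf 1(x+\varepsilon G\in E)]$ is at most $\varepsilon^{-2}$ in absolute value. ■

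**Lemma 2.2.** Assume (A2)–(A4), and let $W=b^{-d/2}\sum\xi_i$, the sum being over a lattice cube of side $b$. Then:

(i) $Var(W)\le\sigma^2+o(1)$ as $b\to\infty$. Under (A5), $Var(W)=\sum_jCov(\xi_0,\xi_j)+o(1)$.

(ii) For $x\ge0$, $\ \mathcal E(|W|-x)_+^2\le C(e^{-cx}+b^{-\kappa})$.

**Proof.** (i) $Var(W)$ differs from the average over the cube of the sums in (A4) by at most $M_2\sum_{h\ne0}\|h\|^{-a}\min(1,d\|h\|/b)$. This tends to $0$.

(ii) Let $r=\lceil b^{d\delta/[2(a+d\delta)]}\rceil$. Cut the cube into boxes along a grid of mesh $r$. Use $2^d$ colors so that boxes of one color are at distance more than $r$. Let $X_1,X_2,\dots$ be the contributions to $W$ of the boxes of one color. By (A2), (A3) and Minkowski's inequality, $\sum Var(X_i)\le C$ and

$$\chi\le Cr^{d-a}\le Cb^{-\kappa},\qquad \sum\mathcal E|X_i|^{2+\delta}\le M_1r^{d(1+\delta)}b^{-d\delta/2}\le Cb^{-\kappa}.$$

Write $h_x(y)=(|y|-x)_+^2$. Lemma 2.1(i) gives $\mathcal Eh_x(\sum X_i)\le\mathcal Eh_x(\sum X_i^*)+Cb^{-\kappa}$.

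Let $X_i'$ be $X_i^*\mathbf 1(|X_i^*|\le1)$ minus its mean, and let $X_i''=X_i^*-X_i'$. Bernstein's inequality yields $\mathcal Eh_x(\sum X_i')\le Ce^{-cx}$. Also, $\mathcal E(\sum X_i'')^2\le\sum\mathcal E|X_i|^{2+\delta}$. Since $h_x(y+y')\le2h_x(y)+2y'^2$, the assertion holds for each color. To finish, note that $(|W|-2^dx)_+$ is at most the sum over the colors of $(|\sum X_i|-x)_+$. ■

We shall also use the elementary bound

$$d_{TV}(X+\varepsilon G,\,X'+\varepsilon G)\le\mathcal E\min(1,|X-X'|/\varepsilon),\tag{2.7}$$

valid in any dimension when the standard normal vector $G$ is independent of $(X,X')$.

**Proof of Proposition 2.1.** By (2.7), replacing $g$ by $\tilde g$ costs at most $\sqrt n\sup|g-\tilde g|/\varepsilon$. The $W_{jqu}$ are PA or NA, and for them

$$\chi\le nb^{-d}\sum_{\|h\|\ge\varepsilon p}M_2\|h\|^{-a}\le Cnb^{-a}.$$

Now apply Lemma 2.1(ii) and (2.3), recalling that $\alpha\le a$. ■

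**Proof of Proposition 2.2.** By Proposition 2.1, we may compute $V$ from $T^*$. Put $e_{jqu}=W^*_{jqu}+\varepsilon G_{jqu}$. By (2.4), (2.5) and Lemma 2.2(i), $A_{ju}=\theta_j/\sqrt J+\eta_{ju}$, where the $\eta_{ju}$ are independent and centered, and

$$Cov(\eta_{ju})\preceq(\sigma^2+\varepsilon^2+o(1))I,\qquad |\eta_{ju}|\le C\ell^{d/2}\max_q|e_{jqu}|.\tag{2.8}$$

Since $e^2\mathbf 1(|e|>\ell^2)\le8h_{\ell^2/4}(W^*)+8h_{\ell^2/4}(\varepsilon G)$, Lemma 2.2(ii) gives

$$\mathcal E\big[e_{jqu}^2\mathbf 1(|e_{jqu}|>\ell^2)\big]\le Cb^{-\kappa}.\tag{2.9}$$

Write $U_{jl}=\theta_j+\zeta_{jl}$ and $\sqrt J\,\bar A_{jl}=\theta_j+\bar\zeta_{jl}$. Means and medians commute with translations. Hence $\zeta_{jl}$ and $\bar\zeta_{jl}$ are functions of the $e_{jqu}$ with $u$ in group $l$, and these functions do not depend on $j$ or $g$.

By Chebyshev's inequality, there is a constant which each coordinate of $\eta_{ju}$ exceeds in absolute value with probability at most $1/4$. By Hoeffding's inequality, the median of the $\eta_{ju}$ in a group therefore has norm at most $C$, except with probability $De^{-J/8}$. On that event, $|\zeta_{jl}|\le B:=2\ell^{2d+2}$. Put $\zeta^\circ_{jl}=\zeta_{jl}\mathbf 1(|\zeta_{jl}|\le B)$. Since $kLe^{-J/8}\to0$,

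$$P(\zeta^\circ_{jl}=\zeta_{jl}\text{ for all }j,l)\to1.\tag{2.10}$$

Let $R_{jl}=\zeta^\circ_{jl}-\bar\zeta_{jl}$, and let $e^*_{jl}$ be the largest of the $|e_{jqu}|$ involved in it. By (2.8), $R_{jl}=0$ when $e^*_{jl}\le\ell^2$, and $|R_{jl}|\le\ell^Ce^*_{jl}$ always. Thus (2.9) implies

$$\mathcal E|R_{jl}|+\mathcal E|R_{jl}|^2\le\ell^Cb^{-\kappa}.\tag{2.11}$$

Set $\mu_{jl}=\mathcal E\zeta_{jl}^\circ=\mathcal ER_{jl}$. Let $\bar R_l$ and $\bar\mu_l$ be the averages over $j$ of $R_{jl}$ and $\mu_{jl}$. On the event in (2.10), $\hat\mu_l=\bar R_l$. By independence and (2.11),

$$\mathcal E\sum_{j,l}|\bar R_l-\mu_{jl}|^2\le L\ell^Cb^{-\kappa}+\sum_{j,l}|\mu_{jl}-\bar\mu_l|^2.\tag{2.12}$$

The first term on the right tends to $0$. For $\mathcal P_1$, the $e_{jqu}$ are i.i.d., so the second term vanishes. For $\mathcal P_2$, it is at most

$$\sum_{j,l}|\mu_{jl}|^2\le\ell^Cnb^{-d-2\kappa}=\ell^Cnb^{-\alpha}\to0 .$$

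This is the only step at which the two classes are treated differently.

Define

$$V^*_{jl}=\theta_j+\zeta^\circ_{jl}-\mu_{jl}+\varepsilon G'_{jl}\mathbf 1(|G'_{jl}|\le B).$$

With probability tending to $1$, none of the $G'_{jl}$ is truncated. Hence (2.7), (2.10) and (2.12) give $d_{TV}(V,V^*)\to0$. The $V^*_{jl}$ are independent, have mean $\theta_j$, and lie within $3B$ of it. The covariance bound follows from (2.8) and (2.11). ■

The next proof combines three known devices. They are the product used by McLeish (1974), the Poisson estimator of an exponential (see Beskos et al., 2006), and the passage from a signed kernel to its positive part (Lou et al., 2024).

**Proof of Proposition 2.3.** Let $\varphi$ be the standard normal density on $\mathbb R^D$. For a finite list $x=(x_1,\dots,x_\nu)$ of vectors, put $f_x=\prod_l(1-x_l\cdot\nabla)\varphi$. This real function has integral $1$. For $w=u+it\in\mathbb C^D$, with the bilinear dot product, its Laplace transform is

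$$F_x(w)=\int e^{w\cdot z}f_x(z)\,dz=e^{w\cdot w/2}\prod_l(1+w\cdot x_l).$$

For every real $u$, Fourier inversion gives

$$f_x(z)=(2\pi)^{-D}\int e^{-w\cdot z}F_x(w)\,dt.\tag{2.13}$$

*Step 1.* Call $x$ *regular* if $\max|x_l|\le3L^{-2/5}$ and $\Sigma:=I-\sum x_lx_l^\top\succeq\varepsilon I$. We claim that the negative part of $f_x$ then satisfies

$$\int f_x^-\le C\exp(-L^{1/5}/8).\tag{2.14}$$

Let $\bar x=\sum x_l$ and $\tilde F(w)=e^{-w\cdot\bar x}F_x(w)$, so that $f_x(\bar x+z)=(2\pi)^{-D}\int e^{-w\cdot z}\tilde F(w)\,dt$. For complex $y$, we have $|1+y|^2\le\exp(2\,\mathrm{Re}\,y+|y|^2)$. Therefore

$$|\tilde F(u+it)|\le\exp(|u|^2-\varepsilon|t|^2/2).\tag{2.15}$$

The choice $u=z/2$ gives $|f_x(\bar x+z)|\le Ce^{-|z|^2/4}$. So it suffices to show that $f_x(\bar x+z)>0$ for $|z|\le L^{1/10}$.

For such $z$, take $u=\Sigma^{-1}z$. When $|t|\le L^{1/8}$, we have $\sum|w\cdot x_l|^3\le CL^{3/8-2/5}\to0$. Expansion of the logarithm gives, uniformly,

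$$e^{-w\cdot z}\tilde F(w)=\exp\big(-\tfrac12z\cdot\Sigma^{-1}z-\tfrac12t\cdot\Sigma t\big)(1+o(1)).$$

The integral over $|t|\le L^{1/8}$ thus has real part at least $c\exp(-CL^{1/5})$. By (2.15) and $u\cdot z\ge0$, the remaining integral has modulus at most $C\exp(CL^{1/5}-cL^{1/4})$. This is of smaller order, and (2.14) follows.

*Step 2.* The randomization is as follows. Let $\hat\theta$ be the mean of the last $\lceil\varepsilon L\rceil$ observations. Draw an independent Poisson r.v. $\nu$ with mean $\Lambda$, and set $x_l=(V_l-\hat\theta)/\sqrt\Lambda$ for $l\le\nu$. Draw $z$ from the density $f_x^+/\int f_x^+$, and output $z+\sqrt\Lambda\,\hat\theta$. If $\nu>L-\lceil\varepsilon L\rceil$, output $0$ instead.

The last event has probability at most $e^{-cL}$. For the analysis, we may therefore continue the first $L-\lceil\varepsilon L\rceil$ observations indefinitely by the constant $\theta$, and use that sequence for every value of $\nu$.

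By Hoeffding's inequality, $h=\theta-\hat\theta$ satisfies $|h|^2\le\varepsilon$ except with probability $C\exp(-cL^{4/5})$. Condition on such a value of $\hat\theta$. Then $\mathcal Ex_l=h/\sqrt\Lambda$ and $\mathcal Ex_lx_l^\top\preceq(1-3\varepsilon)I/\Lambda$. Independence and the Poisson generating function give

$$\mathcal EF_x(w)=e^{w\cdot w/2+\sqrt\Lambda\,w\cdot h},\qquad \mathcal E|F_x(w)|^2\le\exp\big(2|u|^2+2\sqrt L\,|u|-3\varepsilon|t|^2\big).\tag{2.16}$$

Use (2.13) with $u=z/|z|$, and the Cauchy–Schwarz inequality. For every event $E$,

$$\mathcal E\big[|f_x(z)|\mathbf 1_E\big]\le Ce^{\sqrt L-|z|}P(E)^{1/2}.\tag{2.17}$$

In particular, Fubini's theorem applies. By (2.16), $\mathcal Ef_x$ is exactly the density of $\mathcal N(\sqrt\Lambda\,h,I)$.

The bound $|x_l|\le3L^{-2/5}$ always holds. Except with probability $e^{-cL}$, we have $\nu\le(1+\varepsilon)\Lambda$. The matrix $\sum_{l\le(1+\varepsilon)\Lambda}x_lx_l^\top$ has mean at most $(1-2\varepsilon)I$. Hoeffding's inequality for its entries shows that $x$ is regular except with probability $C\exp(-cL^{3/5})$. Together with (2.14) and (2.17), this yields

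$$\mathcal E\int f_x^-\le C\exp(-cL^{1/5}).$$

The $L^1$ distance between $f_x^+/\int f_x^+$ and $f_x$ is at most $2\int f_x^-$. Hence the conditional law of $z$ is within $C\exp(-cL^{1/5})$ of $\mathcal N(\sqrt\Lambda\,h,I)$. Adding $\sqrt\Lambda\,\hat\theta$ gives the assertion. ■

## 3 Failure Below the Critical Smoothness

**Theorem 3.1** *(no reduction).* If $s<s_*$, then $\liminf\Delta_n(\tau,\mathcal P)\ge1/2$ for every $\tau>0$. This remains true when $\mathcal P$ is restricted to PA laws.

The starting point is that a successful randomization must produce an output correlated with its input at fine scales. This idea is borrowed from fingerprinting arguments in differential privacy (Bun et al., 2014). The unfavorable error laws constructed below depend on $n$.

Suppose that the theorem is false. Then, along a subsequence, there are kernels $K$ and a number $\varepsilon_0<1/2$ such that

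$$d_{TV}(KP_{n,g},Q^\tau_{n,g})\le\varepsilon_0\quad\text{for all }g\in\mathcal G\text{ and all PA laws }P\in\mathcal P.\tag{3.1}$$

The symbols of the construction in Section 2 are now free for reuse. By Comment (b), we can choose $\gamma$ with

$$\max\Big(\frac1{2a},\,\frac1d-\frac1{2s}\Big)<\gamma<\frac1\alpha,\qquad\text{and we set}\quad m=\lceil n^\gamma\rceil,\quad \lambda=\sqrt{\ell/n}.\tag{3.2}$$

Let $G_i$, $i\in\mathbb Z^d$, be i.i.d. standard normal. Fix $\sigma_0\in(0,\sigma)$ with $\mathcal E|\sigma_0G_0|^{2+\delta}<M_1$. Fix also a nonzero smooth function $\phi$, supported in $(0,1)^d$, with $0\le\phi\le1$.

A *cell* is a lattice cube $j=o+\{1,\dots,m\}^d$. For such a cell, put $\phi_j(x)=\phi((Nx-o)/m)$. The quantity $\Phi^2=\sum_i\phi_j^2(i/N)$ is the same for all cells and has order $m^d$. For a cell $j\subset I_n$, an input $y$ and an output $Z$, define

$$X_j(y)=\frac1{\sigma_0\Phi}\sum_iy_i\phi_j(x_{ni}),\qquad S_j=\operatorname{sign}\int\phi_j\,dZ\in\{-1,1\}.$$

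A fixed measurable version of each integral is used.

Let $\mathcal F$ be a family of $k\ge n/(2m^d)$ disjoint cells in $I_n$, and put $g_\omega=\lambda\sum_{j\in\mathcal F}\omega_j\phi_j$. By (3.2), $\lambda(N/m)^s\to0$. So $g_\omega\in\mathcal G$ whenever all $|\omega_j|\le2$. The number $t=\lambda\Phi/\sigma_0$ satisfies

$$c\ell\le kt^2\le C\ell,\qquad t\le n^{-c}.\tag{3.3}$$

In particular, $\sqrt k=o(kt)$.

Under $Q^\tau_{n,g_\omega}$, the signs $S_j$, $j\in\mathcal F$, are independent. The ratio of the mean of $\int\phi_j\,dZ$ to its standard deviation is $(1+o(1))\omega_jt\sigma_0/\tau$. Hence there is a constant $c_0>0$ such that

$$\mathcal ES_j=0\ \text{ if }\omega_j=0,\qquad \operatorname{sign}(\omega_j)\,\mathcal ES_j\ge8c_0t\ \text{ if }|\omega_j|\in\{1,2\}.\tag{3.4}$$

Let $P_0$ be the joint law of input and output when $K$ is applied to the pure noise $(\sigma_0G_i)$.

**Lemma 3.1.** Under (3.1), uniformly in $\mathcal F$,

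$$P_0\Big(\sum_{j\in\mathcal F}X_jS_j\ge c_0k\Big)\ge1-\varepsilon_0-o(1).$$

**Proof.** Let $\omega$ be uniform on $\{-1,1\}^{\mathcal F}$, and apply $K$ to

$$Y^0_i=g_\omega(x_{ni})+\sigma_0G_i.\tag{3.5}$$

By (3.1), (3.4) and Chebyshev's inequality, $\sum\omega_jS_j\ge3c_0kt$ with probability at least $1-\varepsilon_0-o(1)$.

Given $Y^0$ and $Z$, the $\omega_j$ are independent with means $\tanh(tX_j)$, where $X_j=X_j(Y^0)$. Therefore

$$\Psi=\sum_{j\in\mathcal F}\tanh(tX_j)\,S_j$$

satisfies $\mathcal E(\sum\omega_jS_j-\Psi)^2\le k$. It follows that

$$P(\Psi\ge2c_0kt)\ge1-\varepsilon_0-o(1).\tag{3.6}$$

Next, $\mathcal E|\Psi-t\sum X_jS_j|\le Ckt^3=o(kt)$. So the asserted inequality holds for the input $Y^0$. The density of $Y^0$ with respect to pure noise is $\prod_je^{-t^2/2}\cosh(tX_j)$. Its second moment is $(\cosh t^2)^k$, which tends to $1$ by (3.3). Thus the two inputs are within $o(1)$ in total variation. ■

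**Proof of Theorem 3.1 for $\mathcal P_1$.** Here $\gamma<1/a$. We place rare patterns in the errors. The kernel cannot detect them, and Lemma 3.1 forces it to pass them on to the output.

*Step 1: many locations are transmitted.* Put $w=\ell^{10}$ and $L=w^d$. A *window* is a lattice cube of side $wm$, divided into $L$ cells. Call a window in $I_n$ *good* if $\sum X_jS_j\ge c_0L/2$, the sum being over its cells.

Classify the windows in $I_n$ by the position of their corners modulo $wm$. Each class consists of $(1+o(1))n/(wm)^d$ disjoint windows, so Lemma 3.1 applies to its cells. Choose $c_1$ with $2\varepsilon_0<c_1<1$. By Markov's inequality, the event of the lemma holds for at least a fraction $1-c_1$ of the classes, with $P_0$-probability at least $1-\varepsilon_0/c_1-o(1)$.

Since $\mathcal E|G_0|<1$, all windows in $I_n$ satisfy $\sum|X_j|\le L$, except with probability $ne^{-cL}$. In that case, a class satisfying the event of the lemma has at least a fraction $c_0/2$ of good windows. Consequently, for some $c_2>0$,

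$$P_0(\text{at least }c_2n\text{ windows are good})\ge1/2.\tag{3.7}$$

*Step 2: the error laws.* Put $\theta=1/\ell$ and $\rho=L^{-1/2}$. Let $\mathbf v=(v^1,\dots,v^n)$ be a list of *patterns* $v^u\in\{0,1\}^L$, whose entries are indexed by the positions of cells in a window. For every window $W\subset\mathbb Z^d$ and every $u\le n$, let $B_{Wu}$ be Bernoulli with parameter $\ell/n^2$. Take these r.v.s independent of each other and of the $G_i$. Define

$$\xi_i=\sigma_0G_i+\frac{\theta\sigma_0}{\Phi}\sum_{W,u}B_{Wu}\sum_{j\text{ cell of }W}v^u_j\,\phi_j(i/N)-\mu_{\mathbf v},\tag{3.8}$$

where the constant $\mu_{\mathbf v}$ makes the mean zero. This field is stationary. It is PA, being nondecreasing in independent r.v.s.

The middle term of (3.8) is at most $Cm^{-d/2}$ times a binomial r.v. with mean $(wm)^d\ell/n\to0$. Hence its moment of order $2+\delta$ tends to $0$, and $\sqrt n\,\mu_{\mathbf v}\to0$. Its covariances are at most $CL\ell/n$, and they vanish at distances $wm$ or more. Since $\gamma<1/a$, we have $(wm)^aL\ell/n\to0$. Thus (A2)–(A5) hold for every $\mathbf v$.

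Take the constant regression function $g=\mu_{\mathbf v}$. Let $E_{\mathbf v}$ be the event that, for some window $W\subset I_n$ and some $u$,

$$\sum_{j\text{ cell of }W}(v^u_j-\rho)S_j\ \ge\ \ell\,\Big[\sum_j(v_j^u-\rho)^2\Big]^{1/2}.\tag{3.9}$$

Hoeffding's inequality gives $Q^\tau_{n,0}(E_{\mathbf v})\le n^2e^{-\ell^2/2}\to0$. Since $\sqrt n\,\mu_{\mathbf v}\to0$, (3.1) implies that the output satisfies

$$P(E_{\mathbf v})\le\varepsilon_0+o(1),\quad\text{uniformly in }\mathbf v.\tag{3.10}$$

*Step 3: a random list.* Let the entries of $\mathbf v$ now be i.i.d. Bernoulli with parameter $\rho$. Call $(W,u)$ *active* if $B_{Wu}=1$ and $W$ meets $I_n$. With probability tending to $1$, there are at most $2\ell$ active pairs, their windows lie in $I_n$ and are disjoint, and their labels $u$ are distinct. Indeed, their number is binomial with mean $(1+o(1))\ell$. The expected numbers of violations of the other three requirements are $O(\ell wm/N)$, $O(\ell^2(wm)^d/n)$ and $O(\ell^2/n)$.

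Given such a configuration $B$, the data $Y$ have the following density with respect to pure noise:

$$\prod_j\big(1+\rho(\Lambda_j-1)\big),\qquad \Lambda_j=\exp(\theta X_j-\theta^2/2).$$

The product is over the cells of the active windows. Its second moment is at most $(1+\rho^2(e^{\theta^2}-1))^{2\ell L}\le e^{4/\ell}$. Hence the law of $(B,Y,Z)$ is within $o(1)$ of the law under which $(Y,Z)\sim P_0$ is independent of $B$.

Under the latter law, windows in $I_n$ are active independently, each with probability $(1+o(1))\ell/n$. By (3.7), some active window is good with probability at least $1/2-o(1)$. Moreover, with probability tending to $1$, all cells of active windows satisfy $|X_j|\le\ell^{1/3}$. Both statements therefore hold under the true law as well.

Condition on a value of $(B,Y,Z)$ with all these properties, and select a good active window. Given $Y$, the output carries no further information about $(B,\mathbf v)$. So the entries of the pattern in this window are independent Bernoulli r.v.s with parameters

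$$\frac{\rho\Lambda_j}{1+\rho(\Lambda_j-1)}=\rho+\rho\theta\,(X_j+o(1))\le2\rho .$$

The left side of (3.9) then has mean at least $c_0\rho\theta L/3=c_0\ell^{5d-1}/3$ and variance at most $2\ell^{5d}$. The right side has second moment at most $3\ell^{5d+2}$. Since $5d-1>5d/2+1$, inequality (3.9) holds with conditional probability tending to $1$.

Thus the average of $P(E_{\mathbf v})$ over $\mathbf v$ is at least $1/2-o(1)$. This contradicts (3.10). ■

**Proof of Theorem 3.1 for $\mathcal P_2$.** We use rare upward jumps whose centering constants imitate a signal. Put

$$h=\lambda^{-1/(1+\delta)}/\ell,\qquad r=\big\lfloor\lambda^{-\delta/[a(1+\delta)]}\big\rfloor .$$

By (2.1), $hr^d\ge c\lambda^{-d/\alpha}/\ell$. With (3.2), this gives

$$r\le m,\qquad h^{1+\delta}\lambda\to0,\qquad h\lambda r^a\to0,\qquad m^{d/2}=o(hr^d).\tag{3.11}$$

Fix a family $\mathcal F$. Cut each of its cells into at most $(2m/r)^d$ boxes with sides at most $r$. Attach to the boxes independent r.v.s, uniform on $[0,1]$, and let $U(i)$ be the one attached to the box containing $i$. For $\omega'\in\{-1,1\}^{\mathcal F}$ and $i$ in a cell of $\mathcal F$, set

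$$\pi_i=\frac{\lambda-g_{\omega'}(x_{ni})}h,\qquad B_i=\mathbf 1(U(i)>1-\pi_i),\qquad \xi_i=\sigma_0G_i+h(B_i-\pi_i).$$

For all other $i$, set $\xi_i=\sigma_0G_i$. This field is PA.

Since $0\le\pi_i\le2\lambda/h$, we have $\mathcal E(hB_i)^{2+\delta}\le2h^{1+\delta}\lambda$. The covariances of the $hB_i$ are at most $2h\lambda$ within a box and vanish between boxes. By (3.11), (A2)–(A4) hold. For either value of $\omega'_j$, the probability that some $B_i$ in cell $j$ is nonzero is at most

$$\pi^*:=(2m/r)^d\,2\lambda/h=o(t).\tag{3.12}$$

Take the regression function $g_{\omega-\omega'}$, where $\omega\in\{-1,1\}^{\mathcal F}$. With $Y^0$ as in (3.5), the data equal $Y_i^0+hB_i-\lambda$ on the cells and $Y_i^0$ elsewhere. They are thus a fixed function of $(Y^0,B)$. Define $\Psi$ as before, with $X_j=X_j(Y^0)$. We compare two priors.

*First prior: $\omega$ and $\omega'$ are independent and uniform.* In the white noise model, (3.4) shows that the products $\omega_jS_j$ are then independent with means at least $4c_0t$. In the regression model, $B$ is independent of $(\omega,Y^0)$, so the conditional law of $\omega$ given $(Y^0,Z)$ is as in Lemma 3.1. The derivation of (3.6) therefore applies, and (3.6) holds under this prior.

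*Second prior: $\omega'=\omega$ is uniform.* The regression function is $0$. By (3.1) and (3.4),

$$P\Big(\sum\omega_jS_j\ge c_0kt\Big)\le\varepsilon_0+o(1).\tag{3.13}$$

Given $B$, the $\omega_j$ are independent. Their means $\mu_j$ depend only on the $B_i$ in cell $j$. Moreover, $\mathcal E|\mu_j|$ is the total variation distance between the laws of these $B_i$ under $\omega_j=1$ and $\omega_j=-1$. Hence $\mathcal E|\mu_j|\le\pi^*$.

Write $T_j=\tanh(tX_j)$. Given $(Y^0,B,Z)$, the $\omega_j$ are independent with means $(\mu_j+T_j)/(1+\mu_jT_j)$. These differ from $T_j$ by at most $2|\mu_j|$. By (3.12),

$$\mathcal E\Big|\sum\omega_jS_j-\Psi\Big|\le\sqrt k+2k\pi^*=o(kt).$$

With (3.13), this gives $P(\Psi\ge2c_0kt)\le\varepsilon_0+o(1)$ under the second prior.

Finally, $B$ has the same law under both priors. The density of $(Y^0,B)$ under the second with respect to the first is $\prod_j(1+\mu_jT_j)$. Its second moment is at most $(1+2\pi^*t^2)^k$, which tends to $1$ by (3.3) and (3.12). So the two laws of $\Psi$ are within $o(1)$ in total variation. Comparison with (3.6) gives $1-\varepsilon_0\le\varepsilon_0$, a contradiction. ■

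**Remark 3.1.** Theorem 3.1 concerns the reduction of the whole experiment. It does not say that any particular estimate of $g$ behaves badly when $s<s_*$.

## 4 Minimax Risks and Unknown Variance

Consider any sequence of decision problems concerning $g\in\mathcal G$, with losses in $[0,1]$ and randomized procedures allowed. Let $R_n$ be the minimax risk in (1.1), the supremum being over $g\in\mathcal G$ and $P\in\mathcal P$. Let $R_n^W(\tau)$ be the minimax risk in (1.2).

**Corollary 4.1.** Let $s>s_*$, and let $M_1$ be large enough for i.i.d. $\mathcal N(0,\sigma^2)$ errors to satisfy (A2). Then, for $0<\tau_1<\sigma<\tau_2$, and uniformly over the decision problems,

$$R_n^W(\tau_1)-o(1)\le R_n\le R_n^W(\tau_2)+o(1).$$

**Proof.** For the upper bound, apply a white noise procedure to the output of Theorem 2.1.

For the lower bound, start from (1.2) with $\tau=\tau_1$. By (2.3), we may replace $g$ by $\tilde g$. Project the observation on the piecewise polynomials, and evaluate the result at the design points. Every such piecewise polynomial $f$ satisfies $\sum_if^2(x_{ni})=(1+o(1))\,n\int f^2$. We therefore obtain a normal vector with mean $(\tilde g(x_{ni}))$ and covariance at most $\sigma^2I$. Add independent normal noise to make the covariance equal to $\sigma^2I$. By (2.3), the result is within $o(1)$ of (1.1) with i.i.d. $\mathcal N(0,\sigma^2)$ errors, whose law belongs to $\mathcal P$. ■

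For stationary errors, the noise level can be chosen from the data. Write $\sigma_P^2=\sum_jCov(\xi_0,\xi_j)$.

**Corollary 4.2.** Let $s>s_1$ and $\varrho>0$. There is a randomization, not depending on $\sigma$, whose output $(\hat\tau,Z)$ has the following property. Uniformly over $g\in\mathcal G$ and $P\in\mathcal P_1$, its law is within $o(1)$ in total variation of the law of a pair $(\tau^*,Z^*)$ such that

$$\sigma_P^2+\varrho\le\tau^{*2}\le\sigma_P^2+3\varrho,\qquad Z^*\sim Q^{\tau^*}_{n,g}\ \text{ given }\tau^* .$$

**Proof.** Form the vectors (2.5) with $\varepsilon=1/5$, and put

$$\hat\sigma^2=\Big(\frac1{2Dk}\sum_{j=1}^k|A_{j1}-A_{j2}|^2-\varepsilon^2\Big)_+ .$$

Under $T^*$, the summands are i.i.d. By Lemma 2.2(i), their mean is $2D(\sigma_P^2+\varepsilon^2)+o(1)$. By (2.8) and (2.9), each is the sum of a r.v. bounded by $\ell^C$ and a nonnegative r.v. of mean $o(1)$. Chebyshev's inequality and Proposition 2.1 show that $\hat\sigma^2-\sigma_P^2\to0$ in probability, uniformly.

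Draw $U$ uniformly from $[0,1]$, and set $\hat\tau^2=\varrho\lceil\hat\sigma^2/\varrho+1+U\rceil$. Define $\tau^*$ in the same way, with $\sigma_P^2$ in place of $\hat\sigma^2$. Then

$$P(\hat\tau\ne\tau^*)\le\mathcal E\min\big(1,|\hat\sigma^2-\sigma^2_P|/\varrho\big)\to0 .$$

With fresh auxiliary r.v.s, apply the randomization of Theorem 2.1 for the level $\hat\tau$ and the variance bound $\hat\tau^2-\varrho$. The r.v. $\tau^*$ is independent of the data and takes values in a fixed finite set. Theorem 2.1, applied to each of these values, gives the assertion. ■
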